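# Partition-based Distributed Kalman Filtering of Large Random Subsystems beyond the Divergence of the Covariance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition-based distributed Kalman filter of Farina and Carli propagates an upper bound on its error covariance, and its stability guarantees require this bound to stay finite. We ask what the filter does when the bound diverges. We consider a fixed network of time-invariant subsystems with independent, rotationally invariant random blocks, under a non-resonance condition on ranks and sensor fractions. The order of the subsystems tends to infinity before time does. In this limit the gains stay bounded on every graph. If each subsystem has $\varsigma\ge2$ successors, the mean square error per state is bounded exactly when the growth factor of the bound is below $\varsigma$. The filter thus tolerates system matrices exactly $\sqrt\varsigma$ times larger than its bound does, and no filter whose gains come from local covariance recursions tolerates more. Among connected undirected graphs, this optimality holds for all admissible data if and only if the graph is regular. A common inflation factor restores it on every graph.

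## I. Introduction

In partition-based estimation, each subsystem of a network reconstructs its own state from local and neighboring data. The errors of different subsystems are correlated, and a scalable filter cannot store these correlations. The distributed Kalman filter (DKF) of [1] compensates by multiplying the covariance of each subsystem by its number of successors, in the spirit of covariance intersection [2]. This yields a block-diagonal upper bound on the error covariance, from which the gains are computed.

Detectability does not make this bound converge. Sufficient conditions, based on linear matrix inequalities and small gain arguments, are given in [1]. The bound obeys coupled Riccati equations like those of Markov jump systems [3], whose theory also addresses its boundedness. Neither approach says what happens to the estimates once the bound diverges. Yet the algorithm remains well defined, and its gains depend on the shape of a large covariance and hardly at all on its size. Does the filter still work?

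We answer this question for large random subsystems, under Assumptions 1 and 2 below and with the order of the subsystems sent to infinity first. On regular networks, DKF keeps a bounded error throughout a range where its bound grows exponentially. We find this range exactly and show that it is the largest possible for filters of the same kind. On irregular networks the successor counts can spoil the property, and a simple modification recovers it.

Random matrix transforms were applied to Riccati recursions with time-varying random coefficients by Vakili and Hassibi [4], and to centralized inference with fixed random couplings by Bravi, Opper and Sollich [5]. For a single system, covariance inflation gives the fading memory filter [6]. We know of no earlier stability result for DKF with a diverging bound. Two difficulties arise. The same matrices are reused at every step, and different subsystems may diverge at different rates. The main technical step is a conditioning estimate that is uniform in time and holds on every graph.

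Section II sets up the model and gives the general properties. Section III determines the threshold, and Section IV treats irregular graphs and unplugging. Examples and conclusions follow in Sections V and VI. The proofs are collected in the Appendix.

**Notation.** Inequalities between self-adjoint operators are in the semidefinite order, and $\lambda_{\min}$ is the bottom of the spectrum. For a tuple $X=(X_i)$, inequalities are componentwise and $\|X\|=\max_i\|X_i\|$. Unsubscripted $c,C$ denote positive constants independent of time, which may change from line to line.

## II. The filter and its large-scale limit

### A. Statement of the problem

Consider $M$ subsystems of order $n$,

$$x_i(k+1)=\sum_{j\in\mathcal N_i}A_{ij}x_j(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+v_i(k).$$

The noises are zero-mean, white and mutually uncorrelated, with covariances $Q_i$ and $R_i$. The graph is fixed, $i\in\mathcal N_i$, and $\varsigma_j=|\{i:j\in\mathcal N_i\}|$ counts the successors of $j$. We study predictors of the form

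$$\hat x_i(k+1)=\sum_{j\in\mathcal N_i}A_{ij}\big[\hat x_j(k)+K_j(k)(y_j(k)-C_j\hat x_j(k))\big].\tag{1}$$

Given *inflation factors* $\beta_j\ge1$, the gains are computed from

$$\begin{aligned}K_j(k)&=P_j(k)C_j^T(C_jP_j(k)C_j^T+R_j)^{-1},\\ P_i(k+1)&=Q_i+\sum_{j\in\mathcal N_i}\beta_jA_{ij}(I-K_j(k)C_j)P_j(k)A_{ij}^T.\end{aligned}\tag{2}$$

DKF is the case $\beta_j=\varsigma_j$. We call the case $\beta_j=1$ the *uninflated filter*.

Let $\Pi(k)$ be the true error covariance for given system matrices. If $\beta_j\ge\varsigma_j$ for all $j$, the argument of [1, Lemma 2 and Proposition 1] gives $\Pi(k)\le\mathrm{diag}(P_i(k))$ for all $k$, provided this holds at $k=1$.

### B. Large random subsystems

**Assumption 1.**

- For $j\in\mathcal N_i$, $A_{ij}=\alpha U_{ij}\Sigma_{ij}V_{ij}$, where $\alpha>0$ and all $U_{ij},V_{ij}$ are independent Haar orthogonal matrices. They are drawn once and do not vary in time.
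- The $\Sigma_{ij}$ are nonzero, nonnegative diagonal matrices, independent of the Haar matrices. Almost surely their norms are bounded in $n$, and the eigenvalue distribution of $\Sigma_{ij}^2$ converges to a deterministic law $\nu_{ij}$. Moreover $\nu_{ii}(\{0\})=0$.
- $C_i=[\,I\ \ 0\,]$ has $\lfloor\theta_in\rfloor$ rows, with $0<\theta_i<1$.
- $Q_i=P_i(1)=qI$ and $R_i=rI$, with $q,r>0$. The initial error has zero mean and covariance $qI$, and is uncorrelated with the noises. □

This includes Gaussian blocks, orthogonal blocks and low-rank couplings. Each block has its own spectrum, and $\alpha$ scales all of them, including the diagonal ones.

The fraction of directions in which $j$ passes unmeasured uncertainty to $i$ is

$$\rho_{ij}=\min\{1-\theta_j,\ 1-\nu_{ij}(\{0\})\}.$$

**Assumption 2 (non-resonance).** For every $i$ and every $\mathcal J\subseteq\mathcal N_i$, the sum $\sum_{j\in\mathcal J}\rho_{ij}$ differs from $\theta_i$ and from $1$. □

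For full-rank blocks and a common sensor fraction $\theta$, this holds whenever $1/(1-\theta)$ is not an integer.

The computed bound and the actual error are measured by

$$\mathcal P(k)=\lim_{n\to\infty}\frac1n\sum_i\operatorname{tr}P_i(k),\qquad \mathcal E(k)=\lim_{n\to\infty}\frac1n\operatorname{tr}\Pi(k).$$

We write $\mathcal P^0(k)$ for $\mathcal P(k)$ in the uninflated case. Our results concern these limits. We make no claim about $k\to\infty$ at fixed $n$.

### C. Main properties

We first fix a class of competitors. A filter (1) is of *covariance type* if each $K_j(k)C_j$ is given by a finite formula, independent of $n$, built from $I$ and the matrices $C_l^TC_l$ using:

- linear combinations, products and transposes;
- the congruences $X\mapsto A_{il}XA_{il}^T$ and $X\mapsto A_{il}^TXA_{il}$;
- inverses of symmetric matrices bounded below by a positive constant.

Every filter (2) is of this type, as are its variants with prescribed time-varying or link-dependent factors.

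**Proposition 1.** Under Assumption 1, the limits $\mathcal P(k)$ exist almost surely and are deterministic, and so are the limits $\mathcal E(k)$ for every filter of covariance type. Every such filter satisfies $\mathcal E(k)\ge\mathcal P^0(k)$ for all $k$, with equality for the uninflated filter. □

The next two results hold on every graph, for every $\alpha>0$ and all factors $\beta_j\ge1$.

**Theorem 1.** Under Assumptions 1 and 2, there is a constant $C$ such that, for all $i$ and $k$, the limiting singular value distribution of the gain $K_i(k)$ in (2) is supported in $[0,C]$. □

**Theorem 2.** Under Assumptions 1 and 2, the growth factor $\gamma=\lim_k\mathcal P(k)^{1/k}$ of (2) exists. Let $\underline\beta=\min_j\beta_j$. If $\gamma<\underline\beta$, then $\mathcal E(k)$ is bounded. In all cases,

$$\limsup_k\mathcal E(k)^{1/k}\le\max\{1,\gamma/\underline\beta\}.\qquad\square$$

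A diverging bound therefore still certifies the filter, provided it diverges slowly enough.

## III. The exact threshold

Define

$$\alpha_*=\sup\{\alpha:\ \mathcal P^0(k)\text{ is bounded}\}\in(0,\infty].$$

### A. Common inflation factor

**Theorem 3.** Let Assumptions 1 and 2 hold on an arbitrary graph, and let $\beta_j=\beta\ge1$ for all $j$. Then $\alpha_*$ does not depend on $q,r$, and:

a. $\mathcal P(k)$ is bounded if and only if $\alpha<\alpha_*/\sqrt\beta$, and $\mathcal P(k)^{1/k}\to\max\{1,\beta\alpha^2/\alpha_*^2\}$.

b. $\mathcal E(k)$ is bounded if and only if $\alpha<\alpha_*$, and $\mathcal E(k)^{1/k}\to\max\{1,\alpha^2/\alpha_*^2\}$.

c. For $\alpha\ge\alpha_*$, no filter of covariance type has bounded $\mathcal E(k)$. □

When every subsystem has $\varsigma$ successors, Theorem 3 applies to DKF itself. Any analysis that requires a bounded $\mathcal P(k)$ stops at $\alpha_*/\sqrt\varsigma$, while the filter works up to $\alpha_*$.

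### B. Evaluation of the threshold

Call a nonempty set $\mathcal K$ of subsystems a *core* if $\sum_{j\in\mathcal N_i\cap\mathcal K}\rho_{ij}>1$ for every $i\in\mathcal K$.

**Proposition 2.** Under Assumptions 1 and 2, $\alpha_*=\infty$ if and only if there is no core. □

For example, take full-rank blocks and a common non-resonant $\theta$. There is no core on undirected trees if $\theta>1/2$, and none on undirected planar graphs if $\theta>5/6$.

**Proposition 3.** Let Assumptions 1 and 2 hold with $|\mathcal N_i|=m\ge2$, $\nu_{ij}=\nu$ and $\theta_i=\theta<1-1/m$ throughout. Then

$$\frac1{\alpha_*^2}=m\,\frac{m-1-m\theta}{m-1-\theta}\cdot\frac1{S_\nu(-\theta/(m-1))},\tag{3}$$

where $S_\nu$ is the $S$-transform of $\nu$. □

For orthogonal blocks $S_\nu=1$. For independent $N(0,1/n)$ entries $S_\nu(z)=1/(1+z)$, and (3) becomes $\alpha_*^{-2}=m\big(1-\frac{m\theta}{m-1}\big)$.

## IV. Irregular graphs and plug and play

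We return to the factors $\beta_j=\varsigma_j$ of [1]. A graph is undirected if $j\in\mathcal N_i$ implies $i\in\mathcal N_j$, and regular if all $\varsigma_j$ are equal.

**Theorem 4.** For a connected undirected graph, the following are equivalent:

a. The graph is regular.

b. For all data satisfying Assumptions 1 and 2 with $\alpha<\alpha_*$, DKF has bounded $\mathcal E(k)$. □

The failure arises as follows. A subsystem with many successors reports a rapidly growing covariance. A neighbor with fewer successors then gives too little weight to its own unstable dynamics. The construction uses three active subsystems. The remaining links have rank one, so they affect the successor counts but vanish in the limit.

**Corollary 1.** There is a ring of four subsystems, satisfying Assumptions 1 and 2, on which DKF has bounded $\mathcal E(k)$, while on the network obtained by removing one subsystem $\mathcal E(k)$ grows exponentially. With a common factor $\beta$, and under the same assumptions, boundedness of $\mathcal E(k)$ passes to every subnetwork. □

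This is consistent with the unplug result of [1], which assumes a convergent bound.

**Remark 1.** Choose one factor $\beta$ at least as large as any successor count that can occur. The covariance bound remains valid for arbitrary system matrices, and no factor needs updating when subsystems join or leave. The bound is looser than in [1], but in the present model the error threshold is optimal on every graph.

## V. Examples

### A. A ring with Gaussian blocks

Take $m=\varsigma=3$ and $\theta=0.4$. By (3), $\alpha_*^{-2}=1.2$. The bound of DKF diverges from $\alpha\approx0.527$, and its error from $\alpha\approx0.913$. The table gives exact growth factors per step. The column for zero gains follows from (6) below.

| $\alpha$ | Error with zero gains | Bound of DKF | Error of DKF |
|---|---|---|---|
| 0.5 | bounded | bounded | bounded |
| 0.8 | 1.92 | 2.304 | bounded |
| 1.0 | 3 | 3.6 | 1.2 |

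### B. Aligned blocks

Some hypothesis like Assumption 1 is necessary. Let $A_{ij}=\alpha I$ on a regular undirected graph, with identical $C_i=[\,I\ \ 0\,]$. The unmeasured coordinates receive no correction, and their dynamics has the eigenvalue $\varsigma\alpha$. If $\varsigma\alpha>1$, the error and the bound both grow by the factor $\varsigma^2\alpha^2$.

## VI. Conclusions

For large, non-resonant random subsystems, the growth factor of the covariance bound carries information even when the bound diverges. With a common inflation factor it determines the growth of the actual error, and the filter attains the best threshold in its class. The resonant cases and the long-time behavior at fixed order remain open.

## Appendix: Proofs

We use standard facts on free products and the $R$-transform from [7]. We also use multiplicativity of the $S$-transform for free positive elements [8, Corollary 6.6], in the form recalled in [9, Section 2].

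### A. The limit model

Independent Haar orthogonal matrices are almost surely asymptotically free from each other and from a bounded deterministic family with a limiting distribution [10]. We apply this conditionally on the $\Sigma_{ij}$, whose diagonals may be assumed sorted.

The limit is a von Neumann algebra with faithful trace $\tau$. It contains free Haar unitaries $u_{ij},v_{ij}$, free from a copy of $L^\infty[0,1]$. The latter contains the limits $\sigma_{ij}$ of $\Sigma_{ij}$ and $\pi_i=1_{[0,\theta_i]}$ of $C_i^TC_i$. Put $a_{ij}=\alpha u_{ij}\sigma_{ij}v_{ij}$ and $\pi_i^\perp=1-\pi_i$.

For fixed $k$, every inverse in a filter of covariance type can be uniformly approximated by polynomials. All normalized traces therefore converge to those of the same formulas in the limit algebra. Write $p_i(k)$ and $g_i(k)$ for the limits of $P_i(k)$ and $K_i(k)C_i$.

For positive invertible $p$ and any $g=g\pi_i$, completing the square gives

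$$p^F:=(p^{-1}+\pi_i/r)^{-1}\le(1-g)p(1-g)^*+rgg^*.\tag{4}$$

Equality holds for the Kalman gain

$$g=p\pi_i(\pi_ip\pi_i+r)^{-1}=1-p^Fp^{-1}.\tag{5}$$

Let $\mathcal B$ be the algebra generated by $L^\infty[0,1]$ and the $v_{ij}$, and let $\mathbb F$ be the free group generated by the $u_{ij}$. Define:

- $\mathcal M$, generated by all $u\mathcal Bu^*$ with $u\in\mathbb F$;
- $\mathcal M_{ij}$, generated by those for which $u$ is a word without inverses whose leftmost letter is $u_{ij}$;
- $\mathcal M_+$, generated by all the $\mathcal M_{ij}$.

**Lemma 1.**

(i) $\tau(xu)=0$ for $x\in\mathcal M$ and $1\ne u\in\mathbb F$.

(ii) The algebras $\mathcal M_{ij}$ are free. For each link, $\mathcal M_+$, $\pi_j$ and $a_{ij}^*a_{ij}$ are free.

(iii) If $x$ lies in the algebra generated by $\mathcal M_+$ and $\pi_j$, then $a_{ij}xa_{ij}^*\in\mathcal M_{ij}$.

*Proof.* Consider $u_1b_1u_1^*\cdots u_sb_su_s^*u$, with centered $b_l\in\mathcal B$, with $u,u_l\in\mathbb F$, and with $u_l\ne u_{l+1}$. Each $u_l^*u_{l+1}$ is centered, so the trace vanishes by freeness of $\mathcal B$ and $\mathbb F$.

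Taking $u=1$ shows that the conjugates of $\mathcal B$ are free, and general $u$ gives (i). The algebras $\mathcal B$ and $\mathcal M_{ij}$ use disjoint sets of conjugates. Within $\mathcal B$, the element $v_{ij}^*\sigma_{ij}^2v_{ij}$ is free from $\pi_j$. This proves (ii), and (iii) follows from the definitions. □

*Proof of Proposition 1.* Expand the error of subsystem $i$ in the mutually uncorrelated noises and initial errors. The coefficient of each is a sum over paths $\omega$ of a fixed length.

Since $\mathbb F$ normalizes $\mathcal M$ and $g_j(k)\in\mathcal M$, the term of $\omega$ lies in $\mathcal Mu_\omega$, where $u_\omega$ is the product of the generators along $\omega$. Distinct paths give distinct words, so cross terms have zero trace by Lemma 1(i). The remaining terms give $\mathcal E(k)=\sum_i\tau(Y_i(k))$, where $Y_i(1)=q$ and

$$Y_i(k+1)=q+\sum_ja_{ij}\big[(1-g_j)Y_j(1-g_j)^*+rg_jg_j^*\big](k)\,a_{ij}^*.\tag{6}$$

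By (4), monotonicity of $p\mapsto p^F$ and induction, $Y(k)$ dominates the uninflated recursion. Equality holds for the uninflated gains. □

### B. A scalar calculus

For $0\ne y\ge0$, let $\operatorname{rk}y$ be the trace of its support. For $0<d<\operatorname{rk}y$, let $\lambda=\lambda_y(d)>0$ solve $\tau(y(y+\lambda)^{-1})=d$, and set

$$\ell_y(d)=\frac{\lambda}{1-d}=\frac1{\tau((y+\lambda)^{-1})}.$$

This function is real analytic with negative derivative. It is monotone and positively homogeneous in $y$. If $\operatorname{rk}y<1$, it maps onto $(0,\infty)$. For a projection of trace $s$ it equals $(s-d)/(d(1-d))$, and in particular $\ell_1(d)=1/d$.

**Lemma 2.**

(i) If $a^*a\neq0$ and $y$ are free, then $\operatorname{rk}(aya^*)$ is the smaller of their ranks, and $\ell_{aya^*}(d)=d\,\ell_{a^*a}(d)\,\ell_y(d)$.

(ii) Let $y_j\ge0$ be free, with ranks in $(0,1)$, and let $X=1+\sum_jy_j$. If $\ell=\ell_X(D)=\ell_{y_j}(d_j)$ for all $j$, then $D=1/\ell+\sum_jd_j$.

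(iii) If $y_j\ge0$ are free and $\ell_{y_j}(d_j)=\ell$ for all $j$, then $\sum_jy_j\ge\ell(\sum_jd_j-1)$.

(iv) Let $X\ge1$ be free from a projection $\pi$ of trace $\theta\in(0,1)$. Let $Z=(\pi^\perp X^{-1}\pi^\perp)^{-1}$, inverted on the range of $\pi^\perp$ and extended by zero. Then

$$\ell_Z(d)=\frac{(d+\theta)(1-d-\theta)}{d(1-d)}\,\ell_X(d+\theta)\qquad(0<d<1-\theta),$$

$$\|Z\|\le\frac{\ell_X(d)}{\theta-d}\qquad(0<d<\theta).$$

*Proof.* The definitions give $S_y(-d)=1/(d\ell_y(d))$ and, with $\ell=\ell_y(d)$, $R_y(-1/\ell)=d\ell$. Thus (i) is multiplicativity of $S$, the rank being determined by the general position of free projections. Part (ii) is additivity of $R$ for large $\ell$, and it extends by analyticity.

For (iii) we use a free product argument of the kind underlying Lehner's norm formulas [11]. On the free product Hilbert space, let $E_j$ project onto the words beginning in the $j$th algebra. This space factors as $L^2(W^*(y_j))\otimes\mathcal H_j$, with $y_j$ acting on the first factor and $1-E_j=\Omega\Omega^*\otimes I$, where $\Omega$ is the trace vector.

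Cauchy–Schwarz gives $b\ge\langle b^{-1}\Omega,\Omega\rangle^{-1}\Omega\Omega^*$ for positive invertible $b$. Taking $b=y_j+(1-d_j)\ell$ yields $y_j\ge\ell(d_j-E_j)$. The $E_j$ are mutually orthogonal, so summation proves (iii).

For (iv), put $y=\pi^\perp X^{-1}\pi^\perp$. Functional calculus and (i) give

$$\lambda_Z(d)=\frac1{\lambda_y(1-\theta-d)},\qquad\lambda_{X^{-1}}(s)=\frac1{\lambda_X(1-s)},\qquad\lambda_y(s)=\frac{1-\theta-s}{1-s}\lambda_{X^{-1}}(s).$$

These imply the identity. For the inequality, apply (iii) to $X^{-1}$ and $t\pi$ at the level $\ell=\ell_{X^{-1}}(1-d)=1/(d(1-d)\ell_X(d))$. Compress by $\pi^\perp$ and let $t\to\infty$, so that the value $d_j$ associated with $t\pi$ tends to $\theta$. This gives $y\ge\ell(\theta-d)\pi^\perp$. □

### C. Uniform conditioning

Consider the recursion with exact measurements: $X_i(1)=1$ and

$$X_i(k+1)=1+\sum_jW_{ij}(k),\qquad W_{ij}=\beta_ja_{ij}Z_ja_{ij}^*,\qquad Z_j=(\pi_j^\perp X_j^{-1}\pi_j^\perp)^{-1}.\tag{7}$$

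Terms with $a_{ij}=0$ are omitted. Note that $\lambda_{\min}(X_j)\pi_j^\perp\le Z_j\le X_j$. The update map $\Psi$ of (7) is monotone, and $\Psi(tX)\le t\Psi(X)$ for $t\ge1$. Applying $\Psi^{k-1}$ to $1\le X(T+1)\le\|X(T+1)\|$ gives

$$X(k)\le X(k+T)\le\|X(T+1)\|\,X(k).\tag{8}$$

By Lemma 1 and induction, $X_j(k)\in\mathcal M_+$ and $W_{ij}(k)\in\mathcal M_{ij}$. Lemma 2 therefore applies at every step, although the blocks are reused. Write $\ell_{i,k}=\ell_{X_i(k)}$. Then $\operatorname{rk}W_{ij}(k)=\rho_{ij}$ and

$$\ell_{W_{ij}(k)}(d)=h_{ij}(d)\,\ell_{j,k}(d+\theta_j),\qquad h_{ij}(d)=\beta_j\ell_{a_{ij}^*a_{ij}}(d)\frac{(d+\theta_j)(1-d-\theta_j)}{1-d}.$$

The function $h_{ij}$ is positive and smooth on $(0,\rho_{ij})$ and does not depend on $k$. For each $D\in(0,1)$ there are $d_j\in(0,\rho_{ij})$, increasing in $D$, such that

$$\ell_{i,k+1}(D)=h_{ij}(d_j)\,\ell_{j,k}(d_j+\theta_j)\ \text{ for all }j,\qquad D=\frac1{\ell_{i,k+1}(D)}+\sum_jd_j.\tag{9}$$

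**Lemma 3.** Under Assumptions 1 and 2, for all $i,k$ and $\theta_i\le D<1$,

$$c\,\|Z_i(k)\|\le\ell_{i,k}(D)\le C\,\lambda_{\min}(X_i(k)).$$

*Proof.* Choose $\varepsilon>0$ such that $4(M+1)\varepsilon$ is smaller than every nonzero $\rho_{ij}$ and than the distance of every sum in Assumption 2 from $\{\theta_i,1\}$. Rounding each $d_j$ to $0$ or $\rho_{ij}$ shows:

(★) If $d_j\in[0,\rho_{ij}]$ for $j\in\mathcal J\subseteq\mathcal N_i$, and $\sum_{\mathcal J}d_j$ is within $4\varepsilon$ of $\theta_i$ or $1$, then $d_j\in[4\varepsilon,\rho_{ij}-4\varepsilon]$ for some $j\in\mathcal J$.

*Step 1: passing a large drop backward in time.* A *segment* at $(i,k)$ is an interval $[D,D']\subset[\theta_i-\varepsilon,1)$ of width $\eta\le\varepsilon/3$. Its *drop* is $\Delta=\log(\ell_{i,k}(D)/\ell_{i,k}(D'))$.

Let $H$ be a common Lipschitz constant of the functions $\log h_{ij}$ on $[\varepsilon,\rho_{ij}-\varepsilon]$. Recall that $\rho_{ii}=1-\theta_i$. By (8), there is $L\ge\log(2/\min_i\theta_i)$, independent of $i,k$, such that

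$$\big|\log\ell_{W_{ii}(k)}(d)-\log\ell_{i,k+1}(d+\theta_i)\big|\le L\qquad(\varepsilon\le d\le\rho_{ii}-\varepsilon).\tag{10}$$

Take a segment at $(i,k+1)$ with $\Delta>L$. Let $\ell>\ell'$ be the values at its endpoints, and let $d_j<d_j'$ be given by (9). Then

$$\eta=(1/\ell'-1/\ell)+\sum_j(d_j'-d_j).$$

Since $\ell\ge2\ell'$, we have $1/\ell\le\eta$, and hence $|\sum_jd_j-D|\le\eta$.

Call $j$ *interior* if $[d_j,d_j']\subset[\varepsilon,\rho_{ij}-\varepsilon]$. An interior index yields the segment $[d_j+\theta_j,d_j'+\theta_j]$ at $(j,k)$, with drop at least $\Delta-H\eta$. The widths of these segments sum to at most $\eta$.

*Case A: $\theta_i+3\varepsilon<D<1-3\varepsilon$.* If $d_i>D'-\theta_i$, then (10) gives

$$\ell=\ell_{W_{ii}(k)}(d_i)\le\ell_{W_{ii}(k)}(D'-\theta_i)\le e^L\ell',$$

contradicting $\Delta>L$. Likewise, $d_i'<D-\theta_i$ would give $\ell'\ge e^{-L}\ell$. The intervals $[d_i,d_i']$ and $[D-\theta_i,D'-\theta_i]$ therefore meet, so $|d_i-(D-\theta_i)|\le\eta$.

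It follows that $i$ is interior and that $|\sum_{j\ne i}d_j-\theta_i|\le2\eta$. By (★) there is a second interior index. One of the two resulting segments has width at most $\eta/2$.

*Case B: all other $D$.* Now $\sum_jd_j$ is within $4\varepsilon$ of $\theta_i$ or $1$. By (★), some interior index has $d_j\in[4\varepsilon,\rho_{ij}-4\varepsilon]$. Since $\rho_{ij}\le1-\theta_j$, its segment falls under Case A.

*Step 2: drops are bounded.* Iterate Step 1. The width halves at least once every two steps, so the total loss of drop is at most $4H\varepsilon/3$. A segment with drop greater than $L+2H\varepsilon$ would thus lead to a segment at time $1$ with drop greater than $L$. This is impossible, since $\ell_{j,1}(D)=1/D$ and $D\ge\theta_j/2$.

Covering by segments, we obtain

$$\ell_{i,k}(D)\le C\,\ell_{i,k}(D')\qquad\text{for all }D,D'\in[\theta_i-\varepsilon,1).\tag{11}$$

*Step 3: the edges of the spectrum.* The first inequality of the lemma follows from (11) and Lemma 2(iv) with $d=\theta_i-\varepsilon$.

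The second is clear at time $1$. At time $k+1$, by (11), it suffices to treat $\ell=\ell_{i,k+1}(1-\varepsilon)$. If $\ell\le1/\varepsilon$, use $X_i\ge1$. Otherwise (9) gives $\sum_jd_j\ge1-2\varepsilon$.

Let $\mathcal J=\{j:d_j\ge\varepsilon\}$. Then $\sum_{\mathcal J}\rho_{ij}\ge1-(M+2)\varepsilon$, and the choice of $\varepsilon$ forces $\sum_{\mathcal J}(\rho_{ij}-\varepsilon)\ge1+\varepsilon$. For $j\in\mathcal J$, (11) gives

$$\ell_{W_{ij}(k)}(\rho_{ij}-\varepsilon)\ge c\,\ell_{W_{ij}(k)}(\varepsilon)\ge c\ell.$$

Lemma 2(iii), applied at the level $c\ell$, yields $X_i(k+1)\ge c\varepsilon\ell$. □

### D. Proofs of the main results

*Proof of Theorem 1.* Put $g_j^0=1-Z_jX_j^{-1}$. These elements are uniformly bounded by Lemma 3. They satisfy $g_j^0=g_j^0\pi_j$ and $(1-g_j^0)X_j(1-g_j^0)^*=Z_j$.

If $p(k)\le\kappa X(k)$, then (4) gives $p_j^F(k)\le\kappa Z_j(k)+C$. Hence

$$p_i(k+1)\le q+C'+\kappa(X_i(k+1)-1),$$

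with $C'$ independent of $\kappa$ and $k$. Taking $\kappa=q+C'$ closes the induction. Exact measurements only decrease the covariance, so also $p(k)\ge qX(k)$. Using Lemma 3 and $X\ge1$, we conclude that

$$qX(k)\le p(k)\le\kappa X(k),\qquad\|p_i^F(k)\|\,\|p_i(k)^{-1}\|\le C.\tag{12}$$

By (5), the $g_i(k)$ are uniformly bounded. Finally, $K_i$ and $K_iC_i$ have the same nonzero singular values. □

*Proof of Theorem 2.* By (8), $\|X(k+1)\|$ is submultiplicative in $k$, so $\gamma=\lim\|X(k)\|^{1/k}$ exists. Lemma 3 gives

$$\|X(k)\|\le\|X(k+1)\|\le1+C\|Z(k)\|\le C\max_i\tau(X_i(k)).$$

Together with (12), this shows

$$c\|X(k)\|\le\mathcal P(k)\le C\|X(k)\|.\tag{13}$$

Fix $\gamma'>\gamma$ and put $\mu=\gamma'/\underline\beta$. For a path $\omega=(i_s,\dots,i_k)$, set

$$T_\omega=(1-g_{i_k}(k))\,a_{i_ki_{k-1}}(1-g_{i_{k-1}}(k-1))\cdots a_{i_{s+1}i_s}(1-g_{i_s}(s)).$$

First consider closed paths based at $i$. Iterating (2) and discarding positive terms gives

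$$\underline\beta^{\,k-s}\sum_{\omega:i\to i}T_\omega p_i(s)T_\omega^*\le p_i^F(k).$$

By (8) and (12), $\|p_i(s)^{-1}\|\le C\gamma'^{\,k-s}\|p_i(k)^{-1}\|$. Another use of (12) yields

$$\Big\|\sum_{\omega:i\to i}T_\omega T_\omega^*\Big\|\le C\mu^{k-s}.\tag{14}$$

Cut an arbitrary path at its last visit to its initial vertex, follow the next link, and repeat. This expresses it as at most $M$ closed paths, possibly of length zero, joined by single links. There are at most $C(k-s+1)^M$ choices of base vertices and cutting times. For each choice, positivity allows us to sum over all closed paths and apply (14) to each factor. Thus, summing over all paths from time $s$ to time $k$,

$$\Big\|\sum_\omega T_\omega T_\omega^*\Big\|\le C(k-s+1)^M\mu^{k-s}.$$

The noise terms in (6) are uniformly bounded by Theorem 1. Therefore $\|Y(k)\|\le C\sum_{t=0}^k(t+1)^M\mu^t$. Taking $\gamma'$ close to $\gamma$ proves both claims. □

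*Proof of Theorem 3.* With a common factor, (7) depends on $\alpha,\beta$ only through $t=\beta\alpha^2$. Denote its solution by $X^t$ and its growth factor by $\gamma(t)$. The solution increases with $t$ and is bounded for small $t$. By (13), $t_*=\alpha_*^2$ is the supremum of the $t$ for which it is bounded. In particular $t_*$ is independent of $q,r$.

If $X^t(k)\le B$ for all $k$, induction gives $X^{(1+\delta)t}\le2X^t$ for $\delta=1/(2B)$. Indeed,

$$1+2(1+\delta)(X^t(k+1)-1)\le2X^t(k+1).$$

Hence $X^t$ is bounded exactly when $t<t_*$.

For $t_0\le t$, induction gives $X^t(k)\le(t/t_0)^{k-1}X^{t_0}(k)$. Thus $\gamma(t)\le\max\{1,t/t_*\}$.

Conversely, take any $\beta'>\gamma(t)$. By Theorem 2, the filter with factor $\beta'$ and $\alpha^2=t/\beta'$ has bounded error. Proposition 1 then gives $t/\beta'<t_*$. Since also $\gamma(t)\ge1$, we obtain $\gamma(t)=\max\{1,t/t_*\}$, which proves (a).

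Proposition 1 and (a) with $\beta=1$ give (c), as well as the lower bound on the growth of $\mathcal E(k)$. Theorem 2 gives the matching upper bound. If $\alpha<\alpha_*$ and $\beta>1$, then $\gamma(\beta\alpha^2)<\beta$, so the error is bounded. For $\beta=1$ we have $\mathcal E=\mathcal P^0$. □

*Proof of Proposition 2.* Suppose $X$ is unbounded, and let $\mathcal K$ be the nonempty set of $i$ for which $Z_i(k)$ is unbounded. For $i\in\mathcal K$, Lemma 3 and (8) give $\lambda_{\min}(X_i(k))\to\infty$.

If $\sum_{\mathcal N_i\cap\mathcal K}\rho_{ij}<1$, then for every $k$ the elements $W_{ij}(k)$, $j\in\mathcal N_i\cap\mathcal K$, have a nonzero common kernel. The other terms of $X_i(k+1)$ are bounded, which is a contradiction. Assumption 2 excludes equality, so $\mathcal K$ is a core.

Conversely, let $\mathcal K$ be a core. Lemma 2(iii) at a sufficiently small level gives $\sum_{j\in\mathcal N_i\cap\mathcal K}a_{ij}\pi_j^\perp a_{ij}^*\ge c\alpha^2$ for $i\in\mathcal K$, with $c$ independent of $\alpha$. Hence $\min_{i\in\mathcal K}\lambda_{\min}(X_i(k))$ grows by at least the factor $c\alpha^2$ at each step, and $\alpha_*<\infty$. □

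*Proof of Proposition 3.* By induction, all subsystems have the same function $\ell_k$. With $t=\beta\alpha^2$, (9) becomes

$$\ell_{k+1}(D)=t\,h(d)\,\ell_k(d+\theta),\qquad D=\frac1{\ell_{k+1}(D)}+md,\qquad h(d)=\frac{(d+\theta)(1-d-\theta)}{d(1-d)S_\nu(-d)}.$$

Let $d_*=\theta/(m-1)$ and $D_*=md_*=d_*+\theta<1$. At $D=D_*$ we have $d<d_*$, so

$$\ell_{k+1}(D_*)\ge t\,h(d_*)\,\ell_k(D_*).\tag{15}$$

Thus $X$ is unbounded if $th(d_*)>1$.

If $th(d_*)<1$, choose $d_0<d_*$ with $th(d_0)\le1$, and put $D_0=d_0+\theta>md_0$. At $D=D_0$, either $d\ge d_0$ or $1/\ell_{k+1}(D_0)\ge D_0-md_0$. Therefore

$$\ell_{k+1}(D_0)\le\max\{\ell_k(D_0),(D_0-md_0)^{-1}\}.$$

By Lemma 3, $Z$ and hence $X$ are bounded. So $\alpha_*^{-2}=h(d_*)$, which is (3). □

*Proof of Theorem 4.* Theorem 3 shows that (a) implies (b). Suppose the graph is irregular. By connectedness, some $i$ with minimal $\varsigma_i$ is adjacent to a vertex $j$ with $\varsigma_j>\varsigma_i\ge2$. Then $j$ has a neighbor $l\notin\{i,j\}$. Since $\varsigma_l\ge\varsigma_i$, we can choose $t$, then $\theta'\in(0,1/4)$, and then $b$, such that

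$$\frac{\varsigma_i}2<t<\Big(\frac1{\varsigma_j}+\frac1{\varsigma_l}\Big)^{-1},\qquad\gamma_1:=2t\,\frac{1-2\theta'}{1-\theta'}>\varsigma_i,\qquad1<b^2<\frac{\gamma_1}{\varsigma_i}.$$

Take $\alpha=1$ and the following data:

- For $f,f'\in\{j,l\}$, $A_{ff'}$ is $\sqrt{t/\varsigma_{f'}}$ times a Haar matrix, and $\theta_j=\theta_l=\theta'$.
- $A_{ij}$ and $A_{ii}/b$ are Haar matrices, and $\theta_i=\theta\le1/4$ will be chosen below.
- All other diagonal blocks are Haar matrices, with sensor fraction $1/4$. All other links have rank one and norm one.

Assumptions 1 and 2 hold.

Without inflation, the pair $\{j,l\}$ is bounded in (7), because $t(1/\varsigma_j+1/\varsigma_l)<1$. No core is disjoint from this pair. The proof of Proposition 2 shows that the whole recursion is bounded, so $\alpha_*>1$ for every such $\theta$.

With the factors of DKF, the pair obeys the recursion of Proposition 3 with $m=2$ and orthogonal blocks. Put $s_k=\ell_{j,k}(2\theta')\geq1$. By (8), (15), Lemma 3 and (12),

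$$\gamma_1s_k\le s_{k+1}\le Cs_k,\qquad Z_j(k)\ge cs_k\pi_j^\perp,\qquad\|p_j^F(k)\|\le Cs_k.$$

These constants do not depend on $\theta$, because the pair is autonomous in the limit. Since

$$\|p_i(k+1)\|\le\varsigma_ib^2\|p_i(k)\|+Cs_k\qquad\text{and}\qquad\varsigma_ib^2<\gamma_1,$$

we obtain $\|p_i(k)\|\le Cs_k$ uniformly in $\theta$.

For a lower bound it suffices to take $\theta=1/4$, since fewer sensors increase $p_i(k)$. The element $X_i(k+1)$ dominates $cs_k$ times a projection of trace greater than $3/4$. Thus $\ell_{i,k+1}(1/2)\ge cs_k$, and Lemma 3 and (12) give $p_i(k+1)\ge cs_{k+1}$. By (5), $\|g_i(k)\|\le B$ for a constant $B$ independent of both $k$ and $\theta$.

By Lemma 1 and (6), $Y_i(k)\in\mathcal M_+$, so $\tau(\pi_iY_i\pi_i)=\theta\,\tau(Y_i)$. Since $g_i=g_i\pi_i$, the triangle inequality in $L^2(\tau)$ gives

$$\|(1-g_i)Y_i^{1/2}\|_2\ge(1-B\sqrt\theta)\,\|Y_i^{1/2}\|_2.$$

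For $B\sqrt\theta<1$, (6) then yields

$$\tau(Y_i(k+1))\ge b^2(1-B\sqrt\theta)^2\,\tau(Y_i(k)).$$

For small $\theta$ this factor exceeds one, and $\mathcal E(k)$ grows exponentially. □

*Proof of Corollary 1.* Apply the preceding construction to the path $i,j,l$. Close it into a ring by a fourth subsystem with rank-one links, a Haar diagonal block and sensor fraction $1/4$. As before $\alpha_*>1$, so DKF has bounded error on the ring by Theorem 3. Removing the fourth subsystem returns the counterexample.

For the second claim, removing subsystems preserves Assumptions 1 and 2 and deletes positive terms from (7). It therefore cannot decrease $\alpha_*$, and Theorem 3 applies. □

## References

[1] M. Farina and R. Carli, "Partition-based distributed Kalman filter with plug and play features," arXiv:1507.06820, 2015.

[2] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," *Proc. American Control Conference*, 1997.

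[3] O. L. V. Costa, M. D. Fragoso and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*, Springer, 2005.

[4] A. Vakili and B. Hassibi, "A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions," *Proc. IEEE Conference on Decision and Control*, 2008.

[5] B. Bravi, M. Opper and P. Sollich, "Inferring hidden states in Langevin dynamics on large networks: Average case performance," arXiv:1607.01622, 2016.

[6] H. W. Sorenson and J. E. Sacks, "Recursive fading memory filtering," *Information Sciences*, vol. 3, 1971.

[7] D. Voiculescu, K. Dykema and A. Nica, *Free Random Variables*, American Mathematical Society, 1992.

[8] H. Bercovici and D. Voiculescu, "Free convolution of measures with unbounded support," *Indiana Univ. Math. J.*, vol. 42, 1993.

[9] U. Haagerup and S. Möller, "The law of large numbers for the free multiplicative convolution," arXiv:1211.4457, 2012.

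[10] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Comm. Math. Phys.*, vol. 264, 2006.

[11] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, vol. 121, 1999.
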